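# Two Tasks Suffice for Domain Adaptive Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many tasks two agents must both demonstrate before one can imitate the other on every task. Kim et al. (2020) named this number the *alignment complexity*, measured it experimentally, and left the design of a minimal task set open. We prove that the answer is **two** for smooth deterministic control systems that satisfy a mild rank condition. One task is essentially arbitrary, and the other is an arbitrarily small random perturbation of any task. With probability one, the true state correspondence is then the only continuous map consistent with the demonstrations. This holds for every such pair of domains, including pairs of different dimensions. It uses no paired states, actions, common clock, or matching state distributions. One task never suffices in this model. We also prove that the state error is at most linear in an unpaired time-warping loss, locally on an open dense set. This gives guarantees for finite, noisy data and for imperfectly alignable domains.

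## 1 Introduction

A learner who has performed a few activities alongside a differently built teacher can often copy a new activity on sight. The shared activities appear to reveal how the two bodies correspond. It is much less clear why a few should be enough, since the correspondence is an unknown nonlinear function and none of its values is ever observed.

Kim et al. (2020) formalized this setting as Domain Adaptive Imitation Learning (DAIL). They showed that a structure-preserving map, called an MDP reduction, transfers policies between domains, and they learned one from unpaired demonstrations of *alignment tasks*. Their theory does not say when a map that fits those tasks will work on a new one. They closed by asking for minimal alignment task sets, for alignment without actions, and for a theory of imperfect alignability.

We address these three questions for smooth continuous-time systems. Our contributions are:

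1. **Identification from two tasks.** Two tasks determine the state map among all continuous maps, however large the domains are (Theorem 1).
2. **A matching lower bound.** One task does not determine it, and the rank condition cannot be dropped (Theorem 2).
3. **Linear stability.** An unpaired loss bounds the error in the state map, which yields robustness to sampling, noise and model mismatch (Theorem 3).

## 2 The Alignment Problem

The expert domain has an open state space $Y\subset\mathbb R^d$ and dynamics $\dot y=P_y(y,a)$, with $a\in\mathbb R^m$. The self domain has an open state space $X\subset\mathbb R^{d_x}$ and dynamics $\dot x=P_x(x,b)$. Both are smooth, meaning $C^\infty$. We write $e^{tV}$ for the flow of a vector field $V$. A *segment* is a trajectory over a compact time interval.

**Definition 1.** A **reduction** consists of a smooth state map $\phi:X\to Y$, a smooth action map $g(x,a)$, and a smooth speed ratio $c(x,a)>0$ such that
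$$D\phi(x)\,P_x(x,g(x,a))=c(x,a)\,P_y(\phi(x),a)\quad\text{for all }x,a. \tag{1}$$

This is a continuous-time version of the dynamics condition of Kim et al. It also allows state-dependent action maps and unequal execution rates. The map $\phi$ need not be injective. We fix the domains and a reduction, and the learner knows none of $\phi,g,c$.

We identify a task with its expert policy $\pi\in\Pi=C^\infty(Y,\mathbb R^m)$. Every such policy is optimal for some reward, for example $-|a-\pi(y)|^2$. The self demonstrator executes the composite policy, so the two closed loops are
$$V^\pi(y)=P_y(y,\pi(y)),\qquad W^\pi(x)=P_x\big(x,g(x,\pi(\phi(x)))\big). \tag{2}$$

**Definition 2.** Let $O\subset X$ be open. A continuous map $f:O\to Y$ **aligns** $\pi$ if, for every $W^\pi$-segment $x(\cdot)$ in $O$, there is a continuous strictly increasing $\tau$ with $\tau(0)=0$ and
$$f(x(t))=e^{\tau(t)V^\pi}f(x(0)).$$

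In words, $f$ turns every self demonstration into some expert demonstration, played at some varying speed. The set $O$ is the region covered by self demonstrations. By (1), $\phi$ aligns every task.

## 3 Alignment Complexity

The *Lie rank* of a family of vector fields at a point is the dimension spanned there by the fields and their iterated brackets. Put $F^\pi(y)=\partial_aP_y(y,\pi(y))$.

**Assumption 1.** For every $\pi$, the field $V^\pi$ and the columns of $F^\pi$ have Lie rank at least three everywhere.

For control-affine dynamics $F_0+\sum_k a_kF_k$, this says that $F_0,\dots,F_m$ have Lie rank at least three. It follows from the usual accessibility rank condition when $d\ge3$, even with one actuator. It holds for every fully actuated arm with at least two joints.

**The task set.** Let $\pi_1$ be any task for which $V^{\pi_1}$ has at most countably many zeros.

Fix functions $e_k\in C_c^\infty(Y,\mathbb R^m)$ such that, for every open $G\subset Y$, those supported in $G$ span a dense subspace of $C_c^\infty(G,\mathbb R^m)$ in the topology of $\Pi$. The union of countable dense families for all rational balls has this property. For any $\pi_0\in\Pi$, set
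$$\pi_2=\pi_0+\sum_k\alpha_kZ_ke_k .$$
Here the $Z_k$ are independent and uniform on $[-1,1]$, and the weights $\alpha_k>0$ satisfy $\sum_k\alpha_k\|e_k\|_{C^k}<\infty$. The weights may be arbitrarily small, and $\pi_0=\pi_1$ is allowed.

**Theorem 1.** *Under Assumption 1, the following holds with probability one. For every open $O\subset X$, the only continuous map $O\to Y$ that aligns both $\pi_1$ and $\pi_2$ is $\phi|_O$.*

Theorem 1 says that a map which fits these two tasks fits every target task. It also gives zero-shot adaptation without action labels. For a target task $\pi$, the learner uses its own dynamics to choose $b$ so that $D\phi(x)P_x(x,b)$ is a positive multiple of the demonstrated velocity $V^\pi(\phi(x))$. Such a $b$ exists by (1).

The main step of the proof is a finiteness result. Although the state map and the time warps are unknown functions, two tasks force all alignments near a given one to be determined, locally on each reachable set, by finitely many values. A false alignment must then satisfy more independent random equations than it has parameters.

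**Theorem 2.**

*(a) Under Assumption 1, for every task and every nonempty open $O$, some $f\ne\phi|_O$ aligns that task.*

*(b) One task can fail even with action labels and a common clock. Let $X=Y=\mathbb R^d$ and $\dot y=a$, with the identity reduction. For every task $\pi(y)=-y+\zeta(y)$ with $\sup\|D\zeta\|<1$, some $f\neq\mathrm{id}$ preserves timed trajectories and the stationary distribution, and satisfies $\hat g\circ\pi\circ f=\pi$ for an action map $\hat g$.*

*(c) Take identical domains and the identity reduction. If two closed loops have Lie rank at most two on an open set, then infinitely many maps align both tasks on some open subset.*

Thus the alignment complexity is exactly two. Part (c) applies to every pair of tasks when $d\le2$, or when a control-affine system has Lie rank at most two on an open set.

Some restriction like (2) on the self demonstrator is also needed. If it consisted of two copies of the expert, each performing the task, both projections would align every task.

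## 4 Learning the Reduction

Fix an open $O$ with compact closure in $X$, a compact $Q\subset Y$ containing $\phi(\bar O)$, and constants $T>0$ and $\Lambda\ge1$. Define:

- $\mathcal X_i$, the $W^{\pi_i}$-trajectories on $[0,T]$ starting in $\bar O$;
- $\mathcal Y_i$, the $V^{\pi_i}$-trajectories on $[0,\Lambda T]$ starting in $Q$;
- $\mathcal F$, the class of all $\Lambda$-Lipschitz maps $\mathbb R^{d_x}\to\mathbb R^d$.

We require that these trajectories exist and that, along $\mathcal X_1\cup\mathcal X_2$, the speed ratio lies in $[1/\Lambda,\Lambda]$ and $\phi$ agrees with a member of $\mathcal F$. This can always be arranged by taking $\Lambda$ large and then $T$ small. The objective is
$$\mathcal L(f)=\max_{i=1,2}\ \sup_{x\in\mathcal X_i}\ \inf_{y\in\mathcal Y_i}\ \inf_\tau\ \sup_{0\le t\le T}|f(x(t))-y(\tau(t))|,$$
where $\tau(0)=0$ and all difference quotients of $\tau$ lie in $[1/\Lambda,\Lambda]$. It compares each translated demonstration with its nearest time-warped expert demonstration, and $\mathcal L(\phi)=0$.

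**Theorem 3.** *Under Assumption 1, with probability one the following hold for all such $O,Q,T,\Lambda$.*

*(a) If $f_n\in\mathcal F$ and $\mathcal L(f_n)\to0$, then $f_n\to\phi$ uniformly on $\bar O$.*

*(b) There is an open dense $O_*\subset O$ such that every compact $K\subset O_*$ has a constant $C_K<\infty$ with*
$$\sup_K|f-\phi|\le C_K\,\mathcal L(f)\quad\text{for all }f\in\mathcal F .$$

Theorem 3 says that a loss computed without any pairs controls the error that pairs would measure, with no loss of exponent.

**Corollary 1.** *Let $\hat{\mathcal L}$ be the same objective computed on data sets within Hausdorff distance $\varepsilon$ of $\mathcal X_i$ and $\mathcal Y_i$ in the uniform norm. Every minimizer $\hat f\in\mathcal F$ of $\hat{\mathcal L}$ satisfies*
$$\sup_K|\hat f-\phi|\le2C_K(\Lambda+1)\,\varepsilon .$$

*Proof.* On $\mathcal F$ we have $|\hat{\mathcal L}-\mathcal L|\le(\Lambda+1)\varepsilon$. Comparing $\hat f$ with $\phi$ gives $\mathcal L(\hat f)\le2(\Lambda+1)\varepsilon$. ∎

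For example, let $\bar O$ and $Q$ be balls, and draw $n$ initial states per task and domain from unrelated densities bounded below. The usual covering bound gives $\varepsilon=O((\log n/n)^{1/\max(d,d_x)})$ with high probability. Observation errors of size $\delta$ add $\delta$ to $\varepsilon$. By Grönwall's inequality, dynamics within $\delta$ of an alignable pair add $O(\delta)$. So does replacing the systems by their Euler MDPs with step $\delta$.

**Related Works:** Raychaudhuri et al. (2021) learn correspondences from unpaired, state-only demonstrations and evaluate them empirically. Zweig and Bruna (2020) prove finite-sample recovery for isomorphic finite MDPs under a spectral asymmetry condition. Fickinger et al. (2022) recover behavior up to isometry. Chen et al. (2025) align the orbits of a single pair of vector fields and show that the solution is not unique.

In unpaired translation, Shrestha and Fu (2024) identify a bijection from two or more matched distributions under an assumed diversity condition. Botvinick-Greenhouse and Yang (2026) identify a diffeomorphism from more than $2d+1$ generic densities and their images. Syrota et al. (2026) identify isometries between representations. These results use invertibility and exactly corresponding distributions. Theorem 1 uses trajectories instead and needs neither.

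The geometry has classical antecedents. Pairs of non-integrable line fields in dimension three encode second-order differential equations, whose smooth equivalences were studied by Lie, Tresse and Cartan. Related finiteness results concern multicontact maps (Cowling et al., 2002; Ottazzi and Schmalz, 2014) and horizontally polynomial functions (Antonelli and Le Donne, 2022). We need finiteness for merely continuous, non-invertible maps from an arbitrary system. Deriving finite dimension from compactness and extension follows the pattern of the Cartan–Serre argument. Counting equations along finite-dimensional perturbations follows Sauer, Yorke and Casdagli (1991).

## 5 Discussion and future work

Two tasks determine a reduction wherever their demonstrations cover the state space. Further tasks may improve coverage and conditioning, but are not needed for identification.

The results concern smooth deterministic dynamics and policies. The perturbation is infinite-dimensional, so we make no claim about two tasks drawn from a parametric family such as goal reaching. The constant $C_K$ depends on the domains and tasks and is not explicit. We also give no efficient method for minimizing $\hat{\mathcal L}$. Explicit constants, efficient optimization, and the task count for planar experts remain open.

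# Supplementary Materials

## A Proofs

Write $V_i=V^{\pi_i}$, $W_i=W^{\pi_i}$ and $F=F^{\pi_2}$.

**Definition 3.** A point $y\in Y$ is **twisted** if $V_1,V_2,[V_1,V_2]$ are independent at $y$ and some column of $F(y)$ is not parallel to $V_2(y)$.

Twisted points form an open set.

The Lie rank of $(W_1,W_2)$ is locally constant on an open dense subset of $X$. There, Frobenius' theorem gives a foliation tangent to the Lie algebra they generate. A *plaque* is a connected, embedded, open piece $L$ of a leaf. We use two standard facts about a plaque of dimension $\ell$.

- **Chow's theorem.** Any two points of $L$ are joined in $L$ by finitely many $W_1$- and $W_2$-segments, traversed in either direction.
- **Krener's lemma (1974).** For each $x\in L$ there are indices $i_1,\dots,i_\ell$ and arbitrarily small $t^0\in\mathbb R^\ell$ such that $t\mapsto\Psi_t(x)=e^{t_\ell W_{i_\ell}}\cdots e^{t_1W_{i_1}}x$ has rank $\ell$ at $t^0$.

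### A.1 Proof of Theorem 1

We begin with two lemmas on random tasks. A *perturbation space* is the span of finitely many linearly independent $e_k$.

**Lemma 1.** *Let $\mathcal Z$ be a Polish space and let $\mathcal R\subset\Pi\times\mathcal Z$ be Borel. Almost surely, for every $z$ with $(\pi_2,z)\in\mathcal R$, every neighborhood $\mathcal N$ of $z$, every perturbation space $E$ and every $r>0$, the set*
$$\{\theta\in E:\ |\theta|<r,\ (\pi_2+\theta,z')\in\mathcal R\text{ for some }z'\in\mathcal N\}$$
*is not Lebesgue null.*

*Proof.* By countability, fix $E$ and a member $\mathcal N$ of a countable base. The projection $\mathcal B$ of $\mathcal R\cap(\Pi\times\mathcal N)$ to $\Pi$ is analytic, hence universally measurable. Conditionally on the coefficients not used to span $E$, the task $\pi_2$ has a density on a translate of $E$. In that translate, the points of $\mathcal B$ near which $\mathcal B$ is null form a null set. Apply Fubini's theorem. ∎

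We use Lemma 1 for countably many relations, indexed by rational data or by zeros of $V_1$, and work on the event where it holds for all of them.

We combine it with the following form of the implicit function theorem.

> **(IF)** Let $\Phi(\pi,p)\in\mathbb R^J$, with $p$ finite-dimensional, be smooth on finite-dimensional slices and vanish at $(\pi_2,p_0)$. Suppose its $\pi$-derivative there is a continuous linear map taking $C_c^\infty(G,\mathbb R^m)$ onto $\mathbb R^J$. Then there is a $J$-dimensional perturbation space $E$, supported in $G$, on which $\Phi(\pi_2+\theta,p)=0$ determines $\theta$ as a smooth function of $p$ near $(0,p_0)$.

Indeed, by density, the derivative sends some $J$ of the $e_k$ supported in $G$ to a basis.

**Lemma 2.** *Almost surely, if $f$ aligns both tasks on an open set $O$, then $f(x)$ is twisted for a dense set of $x\in O$.*

*Proof.* We first show that no submanifold of dimension at most two has both $V_1$ and $V_2$ tangent to it.

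In dimension zero, let $y$ be one of the countably many zeros of $V_1$. If $V_2(y)=0$, then $F(y)\neq0$ by Assumption 1. Applying (IF) to one component of $V^\pi(y)=0$ forces $\theta=0$, contrary to Lemma 1.

Now consider such a curve or surface. If $V_1,V_2$ are dependent throughout it, it contains a nonconstant arc $\sigma(t_1)=e^{t_1V_1}y$ tangent to $V_2$. Otherwise a piece of it is parametrized by $\sigma(t_1,t_2)=e^{t_1V_1}e^{t_2V_2}y$. In either case $\sigma$ embeds a small rational cube of dimension $r\in\{1,2\}$.

Define $\sigma_{\pi,y}$ by the same formula with $V^\pi$ in place of $V_2$. Let $\mathcal R$ be the Borel set of $(\pi,y)$ for which $\sigma=\sigma_{\pi,y}$ is defined on this cube and
$$V^\pi(\sigma(t))\wedge\partial_1\sigma(t)\wedge\dots\wedge\partial_r\sigma(t)=0\quad\text{for all }t .$$
By Assumption 1, the columns of $F$ cannot all be tangent to an open piece of the image. Choose $d+1$ distinct parameters $t^{(j)}$, with $t^{(j)}_1\ne0$, at which some column is not tangent.

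A suitable perturbation supported near $\sigma(t^{(j)})$ changes the $j$th wedge product to first order, while leaving $\sigma$ and the other wedge products unchanged. So (IF) applies with $J=d+1$ and $p=y\in\mathbb R^d$. The admissible $\theta$ form a null set, contrary to Lemma 1. This proves the claim.

Next suppose that $V_1,V_2,[V_1,V_2]$ are dependent throughout $f(O)$. The set $f(O)$ contains short orbit arcs of both fields through each of its points. If $V_1,V_2$ were dependent throughout $f(O)$, we would obtain a common zero or a common tangent curve. So they are independent at some $y=f(x)$.

Then $f(O)$ contains a small surface $\Sigma=\{e^{t_1V_1}e^{t_2V_2}y\}$. To see this, take $W_1$-segments of fixed small duration in both directions from the points $e^{sW_2}x$, for $s$ in a small compact interval. In a flow box, the durations of their images are positive and continuous in $s$, hence bounded below.

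Let $q_1$ be the projection along $V_1$-orbits in this flow box. Along such an orbit,
$$\tfrac{d}{dt}\,(Dq_1V_2)=Dq_1[V_1,V_2]. \tag{3}$$
On $\Sigma$ the right side is parallel to $Dq_1V_2$, so the direction of $Dq_1V_2$ is constant along each orbit. At $t_1=0$ it is tangent to the curve $q_1(\Sigma)$. Hence $V_2$ is tangent to $\Sigma$, a contradiction.

The three fields are therefore independent somewhere in $f(O)$. On a short $V_2$-arc through that point, Assumption 1 gives a point where some column of $F$ is not parallel to $V_2$. This point is twisted. Apply the argument to every open subset of $O$. ∎

**Local notation.** Take a sufficiently small rational ball $B$ containing a twisted point. Projection along orbits onto a transverse hyperplane defines submersions $q_i$ from a neighborhood of $\bar B$ to $\mathbb R^{d-1}$, with $\ker Dq_i=\mathbb RV_i$. It also defines $q_2^\pi$ for $\pi$ near $\pi_2$. We may assume that:

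- all points of $\bar B$ are twisted;
- all $V_i$-segments in $\bar B$ have duration at most one;
- $\kappa:=\lambda\,Dq_2Fa_*>0$ on $\bar B$, for a fixed linear functional $\lambda$ and a fixed $a_*\in\mathbb R^m$.

Differentiating $Dq_2^\pi V^\pi=0$ with respect to $\pi$ in a direction $\zeta$ shows that the variation $\dot q$ of $q_2^\pi$ satisfies
$$D\dot q\,V_2=-Dq_2F\zeta. \tag{4}$$

Choose smooth linear surjections $\Omega(y):\mathbb R^d\to\mathbb R^{d-2}$ with kernel $\mathrm{span}(V_1,V_2)$, and define $A_i(y)$ by $\Omega=A_iDq_i$. By a dimension count, a pair $u=(u_1,u_2)$ satisfies $A_1u_1=A_2u_2$ exactly when $u_i=Dq_i\xi$ for some $\xi\in\mathbb R^d$, which is then unique.

If $y',y''\to y$ and $u_i=q_i(y')-q_i(y'')$, the mean value theorem gives, uniformly in $y$,
$$|u|\asymp|y'-y''|,\qquad|A_1(y)u_1-A_2(y)u_2|=o(|u|). \tag{5}$$
The kernel of $A_1$ is the line spanned by $Dq_1V_2$. By (3), this line turns along $V_1$-orbits. The same holds with the indices exchanged, so
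$$\ker A_i(y)\cap\ker A_i(e^{tV_i}y)=0\quad\text{for small }t\ne0. \tag{6}$$

Now let $f$ align both tasks near a plaque $L$, with $f(L)\subset B$. Abbreviate $A_i(f(x))$ to $A_i(x)$.

**Definition 4.** An **infinitesimal alignment** is a continuous $\xi:L\to\mathbb R^d$ such that $u_i(x)=Dq_i(f(x))\xi(x)$ is constant on $W_i$-segments for $i=1,2$. These form a vector space $\mathcal E(L)$. We identify $\xi$ with $u$.

The next lemma is the central step. It assumes no regularity of the functions $u^n$.

**Lemma 3.** *Let $W_i^n\to W_i$ smoothly on compact subsets of $L$, let $T>0$, and let $\delta_n\to0$. Suppose $u^n=(u^n_1,u^n_2):L\to\mathbb R^{2d-2}$ satisfy:*

1. *$|u_i^n(x)-u_i^n(x')|\le\delta_n$ whenever $x,x'$ are the endpoints of a $W_i^n$-segment in $L$ of duration at most $T$;*
2. *$|A_1u_1^n-A_2u_2^n|\le\delta_n|u^n|$ at every point.*

*If the $u^n$ are uniformly bounded on some nonempty open set, then a subsequence converges locally uniformly on $L$ to an element of $\mathcal E(L)$.*

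*Proof.* Fix $x$ and $i$. Since $f$ advances strictly along orbits, (6) shows that for each small $s>0$ there is a constant $C$ with
$$|v|\le C\big(|A_i(z)v|+|A_i(z^n)v|\big),\qquad z^n=e^{sW_i^n}z, \tag{7}$$
for all $v$, all $z$ near $x$, and all large $n$.

*Boundedness.* Say that $u_i$ is bounded at $x$ if the $u_i^n$ are eventually uniformly bounded on a neighborhood of $x$. By hypothesis 1, this property propagates along $W_i$-orbits.

Suppose the other component $u_{3-i}$ is bounded at $x$. Choose $s$ so small that $z$ and $z^n$ lie in the corresponding neighborhood. Apply (7) to $v=u_i^n(z)$ and use both hypotheses. This gives
$$|u_i^n(z)|\le C'+C'\delta_n|u_i^n(z)|,$$
so $u_i$ is bounded at $x$ too. By Chow's theorem, both components are bounded at every point of $L$.

*Equicontinuity.* Put $\gamma^n=A_1u_1^n$. Locally uniformly, we also have $\gamma^n=A_2u_2^n+o(1)$. Let $M$ bound the $u^n$ on a small neighborhood $N$ of $x$. Along a short $W_i^n$-segment in $N$, the function $\gamma^n$ changes by at most $M\operatorname{osc}_NA_i+o(1)$.

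By Krener's lemma, $t\mapsto\Psi_{t^0}^{-1}\Psi_t(x)$ is a local diffeomorphism at $t^0$ with value $x$. This persists under $C^1$ perturbation. So there is a neighborhood of $x$ all of whose points, for large $n$, are joined to $x$ by at most $2\ell$ short $W_1^n$- and $W_2^n$-segments in $N$. On that neighborhood,
$$|\gamma^n-\gamma^n(x)|\le2\ell M\max_i\operatorname{osc}_NA_i+o(1).$$
The $A_i$ are continuous and $N$ can be arbitrarily small. The Arzelà–Ascoli diagonal argument therefore gives a subsequence of $\gamma^n$ that converges locally uniformly to a continuous $\gamma$.

*Convergence.* Along this subsequence,
$$\big(A_i(z)u_i^n(z),\ A_i(e^{sW_i}z)u_i^n(z)\big)\longrightarrow\big(\gamma(z),\ \gamma(e^{sW_i}z)\big)$$
uniformly near $x$. By (6), the matrix acting on $u_i^n(z)$ has a continuous left inverse. So $u^n$ converges locally uniformly to a continuous limit. The two hypotheses pass to the limit and place it in $\mathcal E(L)$. ∎

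**Corollary 2.**

*(a) The space $\mathcal E(L)$ is finite-dimensional. Each nonzero element has $u_2\ne0$ on a dense subset of $L$.*

*(b) Let $K\subset L$ be compact with nonempty interior. There are a finite set $S\subset L$ and constants $\rho,C>0$ such that*
$$\sup_K|h-h'|\le C\max_S|h-h'|$$
*for all continuous $h,h':L\to B$ within $\rho$ of $f$ whose compositions with $q_i$ are constant on $W_i$-segments, $i=1,2$.*

*Proof.* (a) If $u\in\mathcal E(L)$ vanishes on an open set, Lemma 3 applied to the sequence $nu$ shows that $u=0$. If $u_2$ vanishes on an open set, then $A_1u_1=0$ there, so $u_1=0$ there by (6). This proves the density statement.

It also shows that the supremum over a compact set with interior is a norm on $\mathcal E(L)$. Its unit ball is compact by Lemma 3, so the dimension is finite.

(b) Choose a finite $S$ on which no nonzero element of $\mathcal E(L)$ vanishes identically. If the claim fails, there are $h_n,h_n'\to f$ uniformly with
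$$m_n:=\sup_K|h_n-h_n'|>n\max_S|h_n-h_n'|.$$
By (5), Lemma 3 applies to $u_i^n=(q_i\circ h_n-q_i\circ h_n')/m_n$. The limit is nonzero somewhere on $K$ and vanishes on $S$, a contradiction. ∎

**Test arcs.** We use the following construction twice. Given $x_0\in L$, take a small $s>0$ and put $x_1=e^{sW_2}x_0$. Write $z'=e^{sW_2}z$, and let $\Gamma(z)$ be the $f$-image of the segment from $z$ to $z'$.

Choose balls $B_0,B_*,B_1\subset B$ with disjoint closures around the start, an interior point, and the end of $\Gamma(x_0)$. Choose relatively compact plaques $L_k\subset L$ containing $x_k$, with $f(\bar L_k)\subset B_k$. Finally, take a compact ball $K_0\subset L_0$ about $x_0$ so small that its segments lie in $L$, its arcs all meet $B_*$, and $K_1=e^{sW_2}K_0\subset L_1$.

Arcs with different values of $q_2(f(z))$ are disjoint. Since $Dq_2V_1\ne0$, the function $q_2\circ f$ is nonconstant on every open subset of $L$. Hence any dense subset of $K_0$ contains arbitrarily many points $z_1,\dots,z_J$ whose arcs are disjoint from each other and from $\Gamma(x_0)$.

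For each $j$, choose a smooth bump $\chi_j\ge0$ supported in $B_*$. We take it positive somewhere on $\Gamma(z_j)$, with support missing $\Gamma(x_0)$ and the other arcs.

**Proof of Theorem 1.** Suppose $f\ne\phi$ aligns both tasks on $O$. By Lemma 2, there is $x_0$ such that $f(x_0)\neq\phi(x_0)$, the point $f(x_0)$ is twisted, and the Lie rank of $(W_1,W_2)$ is constant near $x_0$. Choose $B$ as above and a rational ball $U\ni x_0$ with
$$\bar U\subset O,\qquad f(\bar U)\subset B,\qquad\phi(\bar U)\cap\bar B=\emptyset .$$

Let $\mathcal R\subset\Pi\times C(\bar U,\bar B)$ consist of the pairs $(\pi,h)$ with the following property. For each of the tasks $\pi_1$ and $\pi$, the map $h$ sends the endpoints of every self segment in $U$ to the endpoints of an expert segment in $\bar B$ of duration at most one. This relation is closed and contains $(\pi_2,f)$.

Construct test arcs in a plaque $L\subset U$ through $x_0$. Apply Corollary 2(b) to $K_0\subset L_0$ and to $K_1\subset L_1$, and let $S$ be the union of the two finite sets. Choose $J>d|S|$ test points.

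Let $(\pi,h)\in\mathcal R$ be near $(\pi_2,f)$, with $\theta=\pi-\pi_2$ supported in $B_*$. By (2), $W^\pi=W_2$ on $U$. Thus $q_1\circ h$ is constant on $W_1$-segments and $q_2^\pi\circ h$ is constant on $W_2$-segments.

In $B_0\cup B_1$ we have $V^\pi=V_2$, so the connected level curves of $q_2^\pi$ and $q_2$ coincide there. Corollary 2(b) therefore applies to all these maps $h$. It shows that
$$p(h)=\big(h(z_j),h(z_j')\big)_{j\le J}$$
is a Lipschitz function of $h|_S\in\mathbb R^{d|S|}$.

On the other hand, $(\pi,h)$ satisfies the $J$ equations
$$\Phi_j(\pi,p(h)):=\lambda\big[q_2^\pi(h(z_j'))-q_2^\pi(h(z_j))\big]=0 .$$
By (4), the $\pi$-derivative of $\Phi_j$ at $(\pi_2,p(f))$ in the direction $\chi_ka_*$ is $-\int_{\Gamma(z_j)}\chi_k\kappa\,dt$. This matrix is diagonal and invertible.

By (IF), on a $J$-dimensional perturbation space supported in $B_*$, the perturbation $\theta$ is a smooth function of $p(h)$. The admissible $\theta$ therefore lie in a Lipschitz image of a subset of $\mathbb R^{d|S|}$. Since $d|S|<J$, they form a null set, contrary to Lemma 1. ∎

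### A.2 Proof of Theorem 2

(a) Suppose $V^\pi(\phi(x))\ne0$ for some $x\in O$. Take a bump $\chi\ge0$ that is supported in a flow box and positive at $\phi(x)$. The map $e^{\chi V^\pi}$ slides each orbit along itself and preserves order. So $f=e^{\chi V^\pi}\circ\phi$ aligns $\pi$ and differs from $\phi$.

Otherwise, every constant map with value in $\phi(O)$ aligns $\pi$. The map $\phi$ is not constant on $O$, by (1) and Assumption 1.

(b) The map $\pi$ is a diffeomorphism of $\mathbb R^d$, and its flow is complete and contracts to a single goal. The time-one map $f=e^{V^\pi}\ne\mathrm{id}$ commutes with the flow and fixes the goal. Take $\hat g=\pi\circ f^{-1}\circ\pi^{-1}$.

(c) Pass to an open set where the span of the two fields has constant dimension and each field vanishes either identically or nowhere. There are local coordinates in which each field is a positive function times a constant vector.

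If the span has dimension at most one, this follows from the flow box theorem. If it has dimension two, it is integrable. In that case take $d-2$ common first integrals and, for each field, a function that increases along it and is constant along the other.

All small translations in these coordinates align both tasks on a smaller open set. ∎

### A.3 Proof of Theorem 3

In this subsection $\mathcal E(L)$ is defined along $f=\phi$. We show that it is zero. This needs a separate argument, because perturbing the task now changes both closed loops.

**Lemma 4.** *Every element of $\mathcal E(L)$ is smooth.*

*Proof.* The $A_i$ are smooth because $\phi$ is. Put $\gamma=A_1u_1=A_2u_2$. For a nonzero bump $\chi\ge0$ on a short time interval, the matrix
$$H_i(z)=\int\chi(t)\,(A_i^\top A_i)(e^{tW_i}z)\,dt$$
is invertible by (6). Since $u_i$ is constant on $W_i$-segments,
$$u_i(z)=H_i(z)^{-1}\int\chi(t)\,(A_i^\top\gamma)(e^{tW_i}z)\,dt. \tag{8}$$

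Multiply by $A_i(z)$ and iterate along the indices in Krener's lemma, with bumps concentrated near the coordinates of $t^0$. Near any given point this yields
$$\gamma(z)=\int k(z,t)\,\gamma(\Psi_t(z))\,dt,$$
where $k$ is smooth and is compactly supported in $t$ inside a cube on which $t\mapsto\Psi_t(z)$ is a diffeomorphism. Changing variables expresses $\gamma$ as its own integral against a smooth kernel. So $\gamma$ is smooth, and then $u$ is smooth by (8). ∎

Call $x\in X$ *regular* if $\phi(x)$ is twisted and the Lie rank of $(W_1,W_2)$ is constant near $x$. By Lemma 2 applied to $\phi$, regular points form an open dense set.

**Lemma 5.** *Almost surely, $\mathcal E(L)=0$ for every sufficiently small plaque $L$ through a rational regular point $x_0$.*

*Proof.* Suppose $0\ne\xi\in\mathcal E(L)$, and let $\ell=\dim L$. Choose a rational ball $U\ni x_0$ so small that the Lie rank is $\ell$ on $U$, that $\phi(\bar U)\subset B$, and that the points reachable from $x_0$ by segments in $U$ form a relatively compact subplaque of $L$. Replace $L$ by this subplaque, and extend $\xi$ continuously to $\bar U$. By Corollary 2(a), it is still nonzero on $L$.

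Let $\mathcal R\subset\Pi\times C(\bar U,\mathbb R^d)$ consist of the pairs $(\pi,\eta)$ such that:

- $(W_1,W^\pi)$ has Lie rank $\ell$ throughout $U$;
- along every $W_1$- or $W^\pi$-segment in $U$ that is reachable from $x_0$ by such segments, the linearized expert flow carries the initial value of $\eta$ to its final value, modulo the expert field.

The first condition is Borel. The second, written as the vanishing of a wedge product, is closed. Near $\pi_2$ it says that $Dq_1(\phi)\eta$ and $Dq_2^\pi(\phi)\eta$ are constant on the respective segments. In particular $(\pi_2,\xi)\in\mathcal R$.

Construct test arcs with $J>\dim\mathcal E(L_0)+\dim\mathcal E(L_1)$. By Corollary 2(a), we may choose the points so that
$$v_j=Dq_2(\phi(z_j))\,\xi(z_j)\ne0 .$$

Let $(\pi,\eta)\in\mathcal R$ be near $(\pi_2,\xi)$, with $\theta=\pi-\pi_2$ supported in $G=B_*\setminus\Gamma(x_0)$. The fields are unchanged over $B_0\cup B_1$ and along the segment from $x_0$ to $x_1$. Hence $L_0$ and $L_1$ remain reachable, and $\eta_k:=\eta|_{L_k}$ belongs to $\mathcal E(L_k)$.

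Moreover, $z_j^\pi:=e^{sW^\pi}z_j$ lies in $L_1$. Indeed, $e^{sW^\pi}K_0$ is a connected piece of a leaf of the perturbed foliation, and it contains $x_1$. It lies in a small neighborhood of $K_1$ that misses the relative boundary of $L_1$ and on which the two foliations coincide.

We therefore have the $J$ equations
$$\Phi_j(\pi,\eta_0,\eta_1):=\lambda\big[Dq_2^\pi(\phi(z_j^\pi))\,\eta_1(z_j^\pi)-Dq_2^\pi(\phi(z_j))\,\eta_0(z_j)\big]=0 .$$
By Lemma 4, a basis of $\mathcal E(L_1)$ extends smoothly to neighborhoods in $X$ of the points $z_j'$. With these extensions, $\Phi$ is defined for all $\pi$ near $\pi_2$ and is smooth as (IF) requires.

Consider the directions
$$\zeta_j=\chi_j\,\big\langle v_j,\ q_2-q_2(\phi(z_j))\big\rangle\,a_* .$$
Each vanishes on every test arc, so by (2) it moves none of the points $z_k^\pi$.

Use flow box coordinates $(t,q)$ with $V_2=\partial_t$ and $q=q_2$. Along $\Gamma(z_j)$, the $q$-component of $\xi$ is the constant $v_j$, and (4) gives
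$$\partial_t\dot q=0,\qquad\partial_t\big(\lambda\,\partial_q\dot q\,v_j\big)=-|v_j|^2\chi_j\kappa .$$
Thus the derivative of $\Phi_j$ in the direction $\zeta_j$ is $-|v_j|^2\int_{\Gamma(z_j)}\chi_j\kappa\,dt\ne0$. The derivatives of the other $\Phi_k$ vanish, because $\zeta_j$ is zero near their arcs.

By (IF), on a $J$-dimensional perturbation space supported in $G$, the perturbation $\theta$ is a smooth function of $(\eta_0,\eta_1)$. This pair ranges over a space of dimension less than $J$, contrary to Lemma 1. ∎

**Proof of Theorem 3.** (a) For $x\in\bar O$ we have $\operatorname{dist}(f(x),Q)\le\mathcal L(f)$. By Arzelà–Ascoli, every subsequence of $f_n$ has a further subsequence converging locally uniformly to some $f\in\mathcal F$. This limit has $\mathcal L(f)=0$ and $f(\bar O)\subset Q$.

The infima in $\mathcal L$ are attained by compactness, so $f$ aligns both tasks on $O$. Theorem 1 gives $f=\phi$ on $\bar O$.

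(b) Let $O_*$ be the set of points of $O$ that have a neighborhood on which the desired inequality holds with some constant. This set is open, and the inequality holds on its compact subsets by a finite cover. It remains to show that it contains every rational regular point $x_0\in O$.

If $x_0\notin O_*$, there are $f_n\in\mathcal F$ and $x_n\to x_0$ with
$$|f_n(x_n)-\phi(x_n)|>n\,\mathcal L(f_n).$$
The left side is at most $\mathcal L(f_n)+\operatorname{diam}Q$. Hence $\mathcal L(f_n)\to0$, and $f_n\to\phi$ uniformly on $\bar O$ by (a).

Take a small Frobenius chart $U\cong L\times P$ about $x_0$, with $\bar U\subset O$ and $\phi(\bar U)\subset B$. Identify the plaque through $x_n$ with $L$. The restricted fields $W_i^n$ then converge smoothly to the fields on the plaque through $x_0$.

Fix a compact neighborhood $K_0$ of $x_0$ in $L$. On the plaque through $x_n$, set
$$m_n=\sup_{K_0}|f_n-\phi|,\qquad u_i^n=\frac{q_i\circ f_n-q_i\circ\phi}{m_n}.$$
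For large $n$ we have $m_n>n\mathcal L(f_n)$.

Consider a $W_i$-segment in $U$ of duration at most $T$. Its $f_n$-image is within $\mathcal L(f_n)$ of a reparametrized $V_i$-segment, which lies in $B$ for large $n$. So $q_i\circ f_n$ varies by $O(\mathcal L(f_n))$ along it, while $q_i\circ\phi$ is constant. This gives hypothesis 1 of Lemma 3.

Estimate (5) gives hypothesis 2, and it shows that $\sup_{K_0}|u^n|$ is bounded above and away from zero. Lemma 3 now produces a nonzero element of $\mathcal E(L)$, contrary to Lemma 5. ∎
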